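# Exact Community Recovery in Few Passes: Sharp Thresholds for the Gaussian Spike Model with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaudio and Joshi showed that a spectral algorithm achieves exact recovery in the Gaussian rank one spike model with side information, and that one matrix–vector product suffices when the side information is a very accurate labeling. We determine how far the number of products can be reduced. An algorithm makes $T$ adaptive passes, multiplies the matrix by $k$ vectors in each, and is otherwise unrestricted.

Consider $\mathbb Z_2$-synchronization above its recovery threshold, with signal-to-noise ratio $s\asymp\log n$. Let $\mu_n$ be the fraction of a label's variance explained by its side information, and let $\nu_n=\mu_n+k/n$. If $1/n\ll\nu_n\ll1$, the best success probability jumps from $0$ to $1$ as $\nu_ns^{T-1}$ crosses an explicit constant. Away from this critical value, the optimal number of passes is therefore determined as an exact integer. With no side information and fixed $k$, the transition is governed by an extremal problem for random signs. For $k=1$, the success probability drops from $1$ to exactly $1/2$. We also give thresholds for asymmetric spikes and for side information of constant strength.

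## 1 Introduction

We consider the problem of recovering labels $\sigma^*\in\{\pm1\}^n$ from a symmetric matrix $A$, which is a rank one signal plus Gaussian noise, and from a vector $y$ of node attributes. Gaudio and Joshi (2024) approach it by imitating a *genie* that estimates each label knowing all the others. They give two imitations.

1. **Degree profiling** treats $y$ as the true labeling. It multiplies $A$ by one vector, but its guarantee requires $y$ to be almost entirely correct.
2. **The spectral algorithm** uses the leading eigenvector of $A$. It works for every channel satisfying their condition $I^*>1$, but computing the eigenvector takes repeated multiplications by $A$.

They point out that degree profiling breaks down under weak side information, and that the spectral algorithm runs in nearly linear time. This leaves open what lies between the two.

> *Objective: To find the least number of passes over $A$ that allows exact recovery, as a function of the side information.*

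**Background on exact recovery.** The threshold for $\mathbb Z_2$-synchronization is attained by semidefinite programming (Bandeira et al., 2017) and by the leading eigenvector (Abbe et al., 2020). Side information was studied by Saad and Nosratinia (2018) and Dreveton et al. (2023). These works allow full access to the matrix. Basu et al. (2026) restrict access in the stochastic block model through a budget of vertex queries.

**Background on matrix–vector lower bounds.** The closest earlier result is due to Simchowitz et al. (2017). For a spherical spike, they bound the growth of the squared overlap between the queries and the spike by a factor $c_1s$ per product, where $c_1>8$ is a constant. When $s\asymp\log n$, this gives the leading term $\log n/\log\log n$ but leaves about $\log n/(\log\log n)^2$ products undetermined. Simchowitz et al. (2018) treat small eigengaps and batches of queries. We borrow their idea of arguing inductively on the event that the overlap is still small.

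Celentano et al. (2020) and Montanari and Wu (2022) prove that Bayes approximate message passing (AMP) has the least estimation error among Lipschitz first order methods, for a fixed signal-to-noise ratio and a fixed number of iterations. The recursion behind our threshold is their state evolution. We need it for arbitrary algorithms, a growing number of passes and a vanishing initial overlap, with only a $1+o(1)$ loss in total. Li et al. (2023) analyze AMP from a random start.

### 1.1 Our Contribution

**A sharp trade-off.** For $\mathbb Z_2$-synchronization with $1/n\ll\nu_n\ll1$, and away from critical values, the optimal number of passes is
$$1+\left\lceil\frac{\log(\lambda^*/\nu_n)}{\log s}\right\rceil \tag{1}$$
for an explicit constant $\lambda^*$ (Theorem 1). With one pass fewer, every algorithm fails with high probability. Revealing each label with probability $m/n$ gives $\nu_n=(m+k)/n$, so an extra vector per pass is worth exactly one revealed label.

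**The reach of degree profiling.** When $\mu_n$ has a limit in $(0,1)$, we find the sharp threshold for one pass and show that two products reach the threshold of the spectral algorithm (Theorem 2). We also confirm, in the Gaussian model, the conjecture of Gaudio and Joshi on degree profiling for general channels.

**No side information.** For $\mathbb Z_2$-synchronization with fixed $k$, the choice of the first query decides the success probability (Theorem 3). Starting from columns of $A$ attains (1), whereas a Gaussian start can fail with constant probability.

**Organization.** Section 2 sets up the problem and Section 3 states the results. Section 4 describes the lower bound and Section 5 the matching algorithm. Section 6 lists open cases. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Models

**Definition 2.1 (Rank One Spike with side information).** Fix $\rho\in(0,1)$ and reals $a\ne b$. The labels are i.i.d. with $\mathbb P(\sigma_i^*=+1)=\rho$. Set $v_i^*=a$ if $\sigma_i^*=+1$, and $v_i^*=b$ otherwise. The matrix $A$ is symmetric with zero diagonal, and
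$$A_{ij}=v_i^*v_j^*\sqrt{\log n/n}+W_{ij}\qquad(i<j),$$
where the $W_{ij}$ are independent standard Gaussians. Given the labels, the $y_i$ are independent of each other and of $W$, with $y_i\sim\mathcal S_{\sigma_i^*}$. The laws $\mathcal S_\pm$ are known and may depend on $n$.

The case $a=-b$, $\rho=1/2$ is $\mathbb Z_2$-synchronization. Put
$$\kappa=\rho a^2+(1-\rho)b^2,\qquad \Psi=(a-b)^2\kappa,\qquad s=\kappa^2\log n,\qquad \tau=\sqrt{s/n},\qquad x=v^*/\sqrt\kappa .$$
Then $\mathbb Ex_i^2=1$ and $A_{ij}=\tau x_ix_j+W_{ij}$. We measure the side information by
$$\bar x_i=\mathbb E[x_i\mid y_i],\qquad \mu_n=\mathbb E\bar x_1^2 .$$
Since $\mu_n\ge(\mathbb Ex_1)^2$, the condition $\mu_n\to0$ forces $\mathbb Ex_1=0$.

For an independent $g\sim\mathcal N(0,1)$, let
$$f_\lambda(t)=\mathbb E[x_1\mid\sqrt\lambda x_1+g=t],\qquad F(\lambda)=\mathbb E f_\lambda(\sqrt\lambda x_1+g)^2 .$$
The function $F$ is continuous and increases strictly from $(\mathbb Ex_1)^2$ to $1$. When $\mathbb Ex_1=0$ and $\Psi>8$, define $\lambda^*$ by
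$$F(\lambda^*)=8/\Psi .$$
For $\mathbb Z_2$-synchronization this reads $\mathbb E\tanh(\lambda^*+\sqrt{\lambda^*}g)=2/a^4$.

### 2.2 Exact Recovery in Few Passes

**Definition 2.2.** A $(T,k)$-algorithm sees $y$ and makes $T$ passes. In each pass it chooses $k$ vectors, as an arbitrary randomized function of what it has seen, and receives their exact products with $A$. It *succeeds* if it outputs $\sigma^*$, or either of $\pm\sigma^*$ in $\mathbb Z_2$-synchronization. Let $\mathrm{Succ}_n(T,k)$ be the supremum of the success probabilities, and let $\nu_n=\mu_n+k/n$.

Both $T$ and $k$ may depend on $n$. If $n\mu_n\to\infty$, the global sign in $\mathbb Z_2$-synchronization can be recovered by correlating the output with $\bar x$.

### 2.3 The Genie Scores of Gaudio and Joshi

When the limits exist, define
$$I^*=\sup_{t\in(0,1)}\lim_{n\to\infty}\left[\frac{t(1-t)\Psi}{2}-\frac{\log\int\mathcal S_+^t\mathcal S_-^{1-t}}{\log n}\right].$$
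The spectral algorithm succeeds when $I^*>1$. If $\limsup\mu_n<1$, this condition is just $\Psi>8$ (see Appendix D). We use the next result only when $\mu_n\to1$.

**Proposition 2.3 (Gaudio and Joshi, 2024).** There is an explicit deterministic scalar $\gamma_n$ with the following property. Let
$$z(v)=(a-b)\sqrt{\log n/n}\,Av+\gamma_n\mathbf 1+\log\frac{\mathcal S_+}{\mathcal S_-}(y).$$
If $I^*>1$, then for some $\delta>0$ we have $\min_i\sigma_i^*z_i(v^*)>\delta\log n$ with high probability.

## 3 Main Results

**Theorem 1 (Weak side information).** Let $\Psi>8$, $\nu_n\to0$ and $n\nu_n\to\infty$. If $\rho\neq1/2$, assume also that $k=o(n\mu_n)$ or $n\mu_n=o(k)$. Then
$$\mathrm{Succ}_n(T,k)\to\begin{cases}1&\text{if }\liminf\nu_ns^{T-1}>\lambda^*,\\[2pt]0&\text{if }\limsup\nu_ns^{T-1}<\lambda^*.\end{cases}$$

This gives (1) whenever the numbers $\nu_ns^j$, $j\ge0$, stay bounded away from $\lambda^*$.

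**Theorem 2 (Side information of constant strength).** Let $\mu_n\to\mu\in(0,1]$ and $k=o(n)$.

1. If $\mu<1$, then $\mathrm{Succ}_n(1,k)\to1$ when $\mu\Psi>8$, and $\mathrm{Succ}_n(1,k)\to0$ when $\mu\Psi<8$.
2. If $\Psi>8$, then $\mathrm{Succ}_n(2,1)\to1$.
3. If $\mu=1$ and $I^*>1$, then $\mathrm{Succ}_n(1,1)\to1$.

For example, submatrix localization ($b=0$) without side information has $\mu=\rho$. It takes exactly two passes when $8<\Psi<8/\rho$.

For the last theorem, let
$$H_k(u)=\sup\ \mathbb P\big(\|\Pi\varepsilon\|^2>u\big),$$
where $\varepsilon$ is uniform on $\{\pm1\}^N$ and the supremum is over all $N$ and all orthogonal projections $\Pi$ of rank $k$ on $\mathbb R^N$.

**Theorem 3 (No side information).** Consider $\mathbb Z_2$-synchronization with $\Psi>8$, no side information and fixed $k$. Suppose that $\lambda^*n/s^{T-1}\to u\in[0,\infty]$ along a sequence of $n$. Along that sequence, $\mathrm{Succ}_n(T,k)$ tends to $1$ if $u<k$ and to $0$ if $u=\infty$. For $0<u<\infty$,
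$$H_k(u)\le\liminf\mathrm{Succ}_n(T,k)\le\limsup\mathrm{Succ}_n(T,k)\le H_k(u-)\le k/u .$$
For $k=1$, the limit superior is at most $1/2$ when $u>1$, and the limit equals $1/2$ when $1<u<2$.

## 4 Genie-Aided Estimators with Limited Access

For lower bounds we may fix the algorithm's randomness and take its queries to be orthonormal. Let $Q_\ell\in\mathbb R^{n\times k}$ hold the queries of pass $\ell$, and let $P_\ell$ project onto the span of $Q_1,\dots,Q_\ell$. Let $Z_\ell$ consist of $y$ and the answers of the first $\ell$ passes. Set
$$\alpha_\ell=Q_\ell^\top x,\qquad R_\ell=\|P_\ell x\|,\qquad R_0=0 .$$

A genie that sees only the answers retains a fraction of about $R_T^2/n$ of its usual signal. The first lemma turns this into a lower bound.

**Lemma 4.1.** Suppose $\limsup\mu_n<1$ and $kT=o(n)$. Fix $m>0$ with $m\Psi<8$, and let $\delta_n\to0$. Every sequence of $(T,k)$-algorithms satisfies
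$$\mathbb P\big(\hat\sigma\in\{\pm\sigma^*\},\ R_{T-1}^2\le\delta_nn,\ R_T^2\le mn\big)\to0 .$$

The condition on $R_{T-1}$ stops the algorithm from locating the doubtful vertices and reading their rows in the last pass.

**Comparison with a scalar channel.** To control $R_\ell$, we compare the answers with a single noisy copy of $x$. For an event $E$ about $(x,Z_\ell)$, let $\mathbb Q_\gamma(E)$ be the supremum of its probability when $Z_\ell$ is instead generated by a randomized rule from $(y,\sqrt\gamma x+g)$, with $g\sim\mathcal N(0,I_n)$.

**Lemma 4.2.** Let $0<r=O(\sqrt n)$.

1. We have $\mathbb P(E,\,R_\ell\le r)\le e^{Ck\ell^2\log n}\,\mathbb Q_{\tau^2r^2}(E)^{1/2}$.
2. If $\ell=1$ and $n\nu_n=O(r^2)$, then $\mathbb P(E,\,R_1\le r)\le e^{o(sr^2)}\,\mathbb Q_{\tau^2r^2}(E)^{1/2}+o(1)$.

The zero diagonal needs care here. The query $e_1+\epsilon q$ reveals $q^\top Aq$ for any $\epsilon>0$, because $(e_1-\epsilon q)^\top A(e_1+\epsilon q)=-\epsilon^2q^\top Aq$. We show that such leaks are confined to few dimensions.

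Iterating Lemma 4.2 shows that $R_\ell^2$ grows by essentially at most a factor $s$ per pass.

**Lemma 4.3.** Suppose $\mu_n\to0$ and $T\ge2$. Fix $\lambda,\epsilon>0$, and let $r=r_n$ satisfy $n\nu_n=O(r^2)$ and $r^2s^{T-1}\le\lambda n$. Then $kT=o(n)$ and, outside an event of probability $o(1)$,
$$R_1\le r\quad\Longrightarrow\quad R_{T-1}^2\le4\lambda n/s\ \text{ and }\ R_T^2\le(F(\lambda)+\epsilon)n .$$

## 5 Genie to a Pass-Optimal Algorithm

The algorithm runs block Lanczos for $T-1$ passes. It then spends the last pass on degree profiling with the posterior mean of the labels.

**Algorithm 1.** *Input:* $T\ge2$, $k$, orthonormal seeds $\beta_1,\dots,\beta_J$ computed from $y$ with $0\le J\le k$, and a damping factor $d\in(0,1]$.

1. Let $M=A+\Lambda$, where $\Lambda$ is diagonal with independent $\mathcal N(0,2)$ entries. Set $d_\ell=d$ for $\ell=T-2$, and $d_\ell=1$ otherwise.
2. Append $k-J$ standard Gaussian vectors to the seeds and apply Gram–Schmidt to get $Q_1$.
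3. For $\ell=1,\dots,T-1$, draw a standard Gaussian $n\times k$ matrix $G'_\ell$ and compute
$$Y_\ell=P_\ell^\perp\Big(d_\ell MQ_\ell+\sqrt{1-d_\ell^2}\,G_\ell'\Big).$$
If $\ell<T-1$, set $Q_{\ell+1}=Y_\ell(Y_\ell^\top Y_\ell)^{-1/2}$.
4. Let $(1+\hat\lambda,\hat\theta)$ be the top eigenpair of $Y_{T-1}^\top Y_{T-1}/n$, and set $\xi=Y_{T-1}\hat\theta$. If the law of $x_1$ is not symmetric, fix $\omega$ with $\mathbb E\sin(\omega x_1)>0$ and choose the sign of $\hat\theta$ so that $\sum_i\sin(\omega\xi_i/\sqrt{\hat\lambda})\ge0$.
5. Write $P=P_{T-1}$. Query the unit vector $q\propto P^\perp f_{\hat\lambda}(\xi)$, and set $\hat\alpha=\sqrt{q^\top Mq/\tau}$.
6. Compute
$$\hat p=\sqrt{\hat\lambda n}\sum_{\ell<T}\frac{Q_\ell\hat\theta}{\prod_{j=\ell}^{T-1}(d_j\sqrt s)},\qquad z=\hat p+\frac{P^\perp Mq}{\tau\hat\alpha}.$$
Round each $z_i$ to the nearer of the two possible values of $x_i$.

If a step is undefined, the output is arbitrary. The damping only keeps the signal in $\xi$ of constant order, which simplifies the analysis.

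**Lemma 5.1.** Fix $\lambda>0$ with $\Psi F(\lambda)>8$. Suppose that $J=O(1)$, that $d\ge s^{-1/2}$, and that $d=1$ whenever $T\le3$. Suppose also that, for a deterministic $r=r_n$,
$$k=O(r^2),\qquad \frac{d^2r^2s^{T-1}}n\to\lambda,\qquad \frac{R_1}r\xrightarrow{\ \mathbb P\ }1,\qquad r\max_j\|\beta_j\|_\infty=O_{\mathbb P}(1).$$
Then Algorithm 1 succeeds with high probability. The statement also holds conditionally on any fixed finite set of labels.

## 6 Discussion and Future Work

In the regime of Theorem 1, side information is far too weak to move the recovery threshold, yet it enters the optimal number of passes through the single number $\mu_n$. Some questions remain.

- **Boundary cases.** We do not treat $\nu_ns^{T-1}\to\lambda^*$, or centered spikes with $\rho\ne1/2$ and $k\asymp n\mu_n$. Bounded $n\nu_n$ is covered only in the setting of Theorem 3.
- **Bernoulli observations.** The exact product of an adjacency matrix with $(1,2,4,\dots)$ reveals the whole graph. An analogue for the stochastic block model therefore needs a different access model.

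## Appendix A. Notation and Gaussian Facts

Let $x_\pm$ be the two values of $x_i$, and put $\Delta=x_+-x_-$ and $K=\max|x_\pm|$. Note that $s\Delta^2=\Psi\log n$. The constants $c,C>0$ depend only on fixed parameters and on constants implicit in the hypotheses. We write $\circ$ for the entrywise product and $\mathrm{zd}$ for the map that zeroes the diagonal.

Let $\mathcal H$ be the space of symmetric zero-diagonal matrices with $\langle M,N\rangle=\sum_{i<j}M_{ij}N_{ij}$. Then $W$ is a standard Gaussian vector in $\mathcal H$. Put $q\odot z=\mathrm{zd}(qz^\top+zq^\top)$. For $M\in\mathcal H$,
$$\langle M,q\odot z\rangle=z^\top Mq,\qquad\|q\odot z\|^2=\|q\|^2\|z\|^2+\langle q,z\rangle^2-2\|q\circ z\|^2. \tag{2}$$
In this notation $A=\frac\tau2x\odot x+W$.

The first $\ell$ passes reveal exactly the projection of $A$ onto
$$S_\ell=\mathrm{span}\{q\odot z:\ q\in\operatorname{range}P_\ell,\ z\in\mathbb R^n\}.$$
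Let $\Pi_\ell$ project onto $S_\ell\ominus S_{\ell-1}$. It is determined by $Z_{\ell-1}$. By induction on $\ell$, given $(x,Z_{\ell-1})$ the component of $W$ orthogonal to $S_{\ell-1}$ is standard Gaussian. Hence the new observation $\Pi_\ell A$ has conditional law $\mathcal N(\frac\tau2\Pi_\ell(x\odot x),\Pi_\ell)$.

**Lemma A.1.** Under each of $\mathbb P$ and $\mathbb P'$, let every observation be Gaussian with identity covariance on a subspace determined by the past. Suppose the conditional means differ by vectors $h_j$ with $\sum_j\|h_j\|^2\le\Sigma$ on every path. Then $\mathbb P'(E)^2\le e^{\Sigma}\,\mathbb P(E)$ for every event $E$.

*Proof.* The likelihood ratio is $e^{N-V/2}$, where $V=\sum_j\|h_j\|^2$ and $N$ is the sum of the inner products of $h_j$ with the $j$th noise vector. Since $\mathbb Ee^{2N-2V}=1$, its second moment is at most $e^\Sigma$. Apply Cauchy–Schwarz. ∎

**Lemma A.2.** Let $t=k\ell$ and $\eta\in(0,1]$. There are a subspace $S'_\ell\subseteq S_\ell$ of codimension at most $6t/\eta^2$ and a linear map $\mathrm{dg}:S_\ell'\to\mathbb R^n$, both determined by $P_\ell$, such that
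$$\|\mathrm{dg}(M)\|\le\eta\|M\|,\qquad z^\top Mz'=-\langle z\circ z',\mathrm{dg}(M)\rangle\quad\text{for all }z,z'\in\ker P_\ell .$$
Moreover, every $w\in\ker P_\ell$ satisfies
$$\sum_i\|\mathrm{Proj}_{S_\ell}(e_i\odot w)\|^2\le15\,t\|w\|^2. \tag{3}$$

*Proof.* Write $P=P_\ell$ and let $\mathcal T=\{N=N^\top:P^\perp NP^\perp=0\}$, so that $S_\ell=\mathrm{zd}(\mathcal T)$. In the Frobenius inner product, the quadratic form $\|\operatorname{diag}N\|^2$ on $\mathcal T$ has trace $\sum_i(1-(1-P_{ii})^2)\le2t$. So on a subspace $\mathcal T'$ of codimension at most $6t/\eta^2$,
$$\|\operatorname{diag}N\|^2\le\tfrac{\eta^2}3\|N\|_F^2=\tfrac{\eta^2}3\big(\|\operatorname{diag}N\|^2+2\|\mathrm{zd}\,N\|^2\big).$$
Thus $\|\operatorname{diag}N\|\le\eta\|\mathrm{zd}\,N\|$ on $\mathcal T'$, and $\mathrm{zd}$ is injective there. Take $S'_\ell=\mathrm{zd}(\mathcal T')$ and $\mathrm{dg}(\mathrm{zd}\,N)=\operatorname{diag}N$. The identity follows from $z^\top Nz'=0$.

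For (3), take $\eta=1$. The sum is a squared Hilbert–Schmidt norm, so we may replace $(e_i)$ by an orthonormal basis adapted to $P$. By (2), the map $z\mapsto z\odot w$ has squared operator norm at most $2\|w\|^2$. The $t$ basis vectors in the range of $P$ therefore contribute at most $2t\|w\|^2$, and the components in $S_\ell\ominus S'_\ell$ at most $12t\|w\|^2$. The rest is at most $\sum_z\|z\circ w\|^2\le\|w\|^2$. ∎

Let $F_n(\gamma)=\mathbb E\big(\mathbb E[x_1\mid y_1,\sqrt\gamma x_1+g]\big)^2$, which is nondecreasing in $\gamma$. Let $V_i=\operatorname{Var}(x_i\mid y_i)$. If $\mathbb Ex_1=0$, then $x_+x_-=-1$ and
$$V_i=1+(x_++x_-)\bar x_i-\bar x_i^2. \tag{4}$$

**Lemma A.3.** If $\mu_n\to0$, then $F_n\to F$ pointwise, and $\sqrt{F_n(\gamma)}\le\sqrt\gamma+C(\sqrt{\mu_n}+\gamma)$ for $\gamma\le1$.

*Proof.* We have $\mathbb E|\mathbb P(x_1=x_+\mid y_1)-\rho|\le\sqrt{\mu_n}/|\Delta|$. So the law of $(x_1,y_1)$ is within $o(1)$ of the product of its marginals in total variation. Since $x_1$ is bounded, the minimum mean squared errors $1-F_n(\gamma)$ converge to $1-F(\gamma)$.

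The Gaussian observation has log-likelihood ratio $\sqrt\gamma\Delta g+O(\gamma)$. The logistic function has bounded second derivative, so the posterior mean is $\bar x_1+\sqrt\gamma V_1g+O(\gamma(1+g^2))$. Take $L^2$ norms and use $\|V_1\|_{L^2}\le1+C\sqrt{\mu_n}$, which follows from (4). ∎

## Appendix B. Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.1

Enlarge $\delta_n$ so that $\delta_n\ge\max(kT/n,1/\log n)$. We work on the event $\{R_{T-1}^2\le\delta_nn,\ R_T^2\le mn\}$, which is determined by $(x,Z_{T-1})$.

Flipping label $i$ changes the mean of $A$ by $\Gamma_i=\pm\tau\Delta\,e_i\odot x$. Given $Z_T$, the posterior ratio of the flipped labeling to the true one is $\exp(L_i^0+L_i^1+L_i^2)$. Here $L_i^0$ comes from the prior and $y_i$, and
$$L_i^j=\langle\Gamma_i^j,W\rangle-\tfrac12\|\Gamma_i^j\|^2,\qquad\Gamma_i^1=\mathrm{Proj}_{S_{T-1}}\Gamma_i,\qquad\Gamma_i^2=\Pi_T\Gamma_i .$$

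**Before the last pass.** The variances $V_i$ are bounded, and their mean $1-\mu_n$ is bounded away from zero. So with high probability a constant fraction of the indices have $V_i\ge c$, and hence $L_i^0\ge-C$.

For $\ell\in\{T-1,T\}$, split $x=P_\ell x+P_\ell^\perp x$. By (2), $\|e_i\odot P_\ell x\|\le R_\ell$. By (3) and Markov's inequality, all but $O(\sqrt{\delta_n}\,n)$ indices satisfy
$$\|\mathrm{Proj}_{S_\ell}\Gamma_i\|\le\tau|\Delta|\big(R_\ell+\delta_n^{1/4}\sqrt n\big).$$
For these indices, $\|\Gamma_i^1\|^2\le\Sigma:=C\sqrt{\delta_n}\log n$ and $\|\Gamma_i^2\|^2\le(m\Psi+o(1))\log n$.

Conditioning pass by pass shows that $\exp(-\langle\Gamma_i^1,W\rangle-\frac12\|\Gamma_i^1\|^2)$ has mean one. Therefore
$$\mathbb P\big(L_i^1<-2\Sigma,\ \|\Gamma_i^1\|^2\le\Sigma\big)\le e^{-\Sigma}=o(1).$$
Outside an event of probability $o(1)$, we thus obtain a set $I$ of at least $cn$ indices, determined by $(x,Z_{T-1})$, on which
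$$L_i^0+L_i^1\ge-o(\log n),\qquad\|\Gamma_i^2\|^2\le(m\Psi+o(1))\log n .$$

**The last pass.** Condition on $(x,Z_{T-1})$. Take auxiliary independent standard Gaussians $g_i$, and let $N$ count the $i\in I$ with $L_i^2+g_i\ge0$. Each such event has probability at least $\mathbb P(g_1\ge\|\Gamma_i^2\|/2)$. Hence $\mathbb EN\ge n^{1-m\Psi/8-o(1)}$.

By (2), the Gram matrix of the $\Gamma_i$ has norm $O(\log n)$. The Gaussians $L_i^2+g_i$ have variance at least one, so their correlation matrix $\mathsf R$ also has norm $O(\log n)$. Expand each indicator in Hermite polynomials. Degree $j$ contributes to $\operatorname{Var}N$ a quadratic form in $\mathsf R^{\circ j}$, and $\|\mathsf R^{\circ j}\|\le\|\mathsf R\|$ by Schur's inequality. It follows that $\operatorname{Var}N\le C\log n\cdot\mathbb EN$, so $N\ge n^c$ with high probability.

Since $\max_i|g_i|=o(\log n)$ with high probability, the posterior ratios sum to at least $n^{c-o(1)}$. The true labeling then has posterior mass at most $n^{-c/2}$. For any estimator, the probability that it equals the truth while the truth has such small posterior mass is at most $n^{-c/2}$. Apply this to $\hat\sigma$ and to $-\hat\sigma$. ∎

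### B.2 Proof of Lemma 4.2

Fix $\eta\in(0,1]$, an integer $D\ge6k\ell/\eta^2$ and a radius $B$.

**Step 1: Decomposing the mean.** In pass $j\le\ell$, write $p=P_jx$ and $w=x-p$. Since $(P_{j-1}x)\odot w\in S_{j-1}$, the conditional mean of the new observation is
$$m_j=\tau\Pi_j\big((Q_j\alpha_j)\odot w\big)+\tfrac\tau2\Pi_j(p\odot p+w\odot w).$$
Split the range of $\Pi_j$ into its intersection $\mathcal N_j$ with $S_j'$ and an orthogonal complement $\mathcal E_j$, which has dimension at most $D$. Let $\psi_j$ be the $\mathcal E_j$-component of the second term of $m_j$.

We have $w\circ w=p\circ p+x\circ(x-2p)$. By Lemma A.2, the $\mathcal N_j$-component of that term is $\Phi_j(p)+\chi_j$, where for $M\in\mathcal N_j$,
$$\langle\Phi_j(p),M\rangle=\tfrac\tau2\big(p^\top Mp-\langle p\circ p,\mathrm{dg}\,M\rangle\big),\qquad\langle\chi_j,M\rangle=-\tfrac\tau2\langle x\circ(x-2p),\mathrm{dg}\,M\rangle .$$
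As $\|x-2p\|=\|x\|$, we get $\|\chi_j\|\le C\eta\sqrt s$.

**Step 2: Rounding.** Round the coordinates of $\alpha_j$ toward zero to multiples of $s^{-1/2}$, giving $\tilde\alpha_j$. In an orthonormal basis of $\mathcal E_j$ determined by $Z_{j-1}$, round $\psi_j$ toward zero to integers, giving $\tilde\psi_j$. We record its coordinates as a point of $\mathbb Z^D$. Put $\tilde p=\sum_{i\le j}Q_i\tilde\alpha_i$ and
$$\tilde m_j=\tau\Pi_j\big((Q_j\tilde\alpha_j)\odot w\big)+\Phi_j(\tilde p)+\tilde\psi_j. \tag{5}$$
Here $\|p-\tilde p\|\le\sqrt{k\ell/s}$ and $\|\Phi_j(p)-\Phi_j(\tilde p)\|\le C\tau\|p-\tilde p\|\,\|p+\tilde p\|$. Hence $\|m_j-\tilde m_j\|^2\le C(D+\eta^2s)$ on every path.

Let $\tilde{\mathbb P}$ be the law with conditional means $\tilde m_j$. By Lemma A.1,
$$\mathbb P(\cdot)^2\le e^{C\ell(D+\eta^2s)}\,\tilde{\mathbb P}(\cdot). \tag{6}$$

**Step 3: Freezing the rounded values.** Let $\mathcal G=\{R_\ell\le r,\ \max_j\|\psi_j\|\le B\}$. A ball of radius $B$ in $\mathbb R^D$ contains at most $(C(1+B/\sqrt D))^D$ integer points. So on $\mathcal G$, the list $(\tilde\alpha_j,\tilde\psi_j)_{j\le\ell}$ lies in a deterministic set $\mathcal A$ with
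$$\log|\mathcal A|\le Ck\ell\log\Big(2+r\sqrt{s/(k\ell)}\Big)+C\ell D\log\big(2+B/\sqrt D\big), \tag{7}$$
all of whose members satisfy $\sum_j\|\tilde\alpha_j\|^2\le r^2$.

For $\mathbf a\in\mathcal A$, let $\mathbb P^{\mathbf a}$ use the means (5) with the list fixed to $\mathbf a$. On paths whose list equals $\mathbf a$, the densities of $\tilde{\mathbb P}$ and $\mathbb P^{\mathbf a}$ agree. Thus $\tilde{\mathbb P}(E\cap\mathcal G)\le\sum_{\mathbf a}\mathbb P^{\mathbf a}(E)$.

**Step 4: Simulating the frozen process.** Fix $\mathbf a$ and define
$$\mathcal K_jz=\Pi_j\Big(\frac{Q_j\tilde\alpha_j}{\|\tilde\alpha_j\|}\odot P_j^\perp z\Big),$$
with $\mathcal K_j=0$ if $\tilde\alpha_j=0$. This map is determined by $Z_{j-1}$, and it is a contraction by (2). Let $\xi_j=\tau\|\tilde\alpha_j\|x+g_j$, with independent standard Gaussian vectors $g_j$. The $j$th observation under $\mathbb P^{\mathbf a}$ can be generated as
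$$\mathcal K_j\xi_j+\Phi_j(\tilde p)+\tilde\psi_j+\mathcal N(0,\Pi_j-\mathcal K_j\mathcal K_j^*).$$
The $\xi_j$ have total signal-to-noise ratio at most $\tau^2r^2$, so they can in turn be generated from $\tau rx+g$. Hence $\mathbb P^{\mathbf a}(E)\le\mathbb Q_{\tau^2r^2}(E)$. Together with (6),
$$\mathbb P(E\cap\mathcal G)^2\le e^{C\ell(D+\eta^2s)}\,|\mathcal A|\;\mathbb Q_{\tau^2r^2}(E).$$

**Step 5: Choosing the parameters.** For part 1, take $\eta=1$, $D=6k\ell$ and $B=C\tau n$. The bound $\|\psi_j\|\le B$ then always holds, and (7) gives the claim.

For part 2, note that $1\le k=O(r^2)$. Take $\eta=s^{-1/4}$, $D=\lceil Cr^2\sqrt s\rceil$ and $B=sr$. The total exponent is $O(r^2\sqrt s\log s)=o(sr^2)$. It remains to show that $\mathbb P(R_1\le r,\ \|\psi_1\|>B)\to0$. When $R_1\le r$,
$$\|\psi_1\|\le\tfrac\tau2\|\mathrm{Proj}_{\mathcal E_1}(x\odot x)\|+C\sqrt s\,r .$$
The space $\mathcal E_1$ is determined by $y$, and the $x_i$ are independent given $y$. For a unit $M\in\mathcal E_1$, this gives
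$$\mathbb E[(x^\top Mx)^2\mid y]\le(\bar x^\top M\bar x)^2+C(1+\|\bar x\|^2).$$
Summing over an orthonormal basis,
$$\tau^2\,\mathbb E\|\mathrm{Proj}_{\mathcal E_1}(x\odot x)\|^2\le C\tau^2\big((1+n\mu_n)^2+D(1+n\mu_n)\big)\le Cs^{3/2}r^2=o(B^2).$$
Markov's inequality completes the proof. ∎

### B.3 Proof of Lemma 4.3

Since $1\le k=O(r^2)=O(ns^{1-T})$, we have $T=O(\log n)$ and $kT=o(n)$.

In the scalar channel the coordinates of $x$ are conditionally independent. Let $\hat x$ be their posterior mean, so that $R_{\ell+1}\le\|\hat x\|+\|P_{\ell+1}(x-\hat x)\|$. The quantity $\|\hat x\|^2$ is a sum of i.i.d. variables in $[0,K^2]$ with total mean $nF_n(\gamma)$. Apply Bernstein's inequality to it. For the second term, apply Hoeffding's inequality on a $\frac12$-net of the unit sphere in the range of $P_{\ell+1}$. This gives
$$\mathbb Q_\gamma\big(R_{\ell+1}>\sqrt{nF_n(\gamma)}+h\big)\le2\cdot5^{k(\ell+1)}e^{-ch^2}.$$

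Define $r_1=r$ and $r_{\ell+1}=\sqrt{nF_n(\tau^2r_\ell^2)}+h_\ell$. By Lemma 4.2 we can choose
$$h_1=o(\sqrt s\,r),\qquad h_\ell=C\ell\sqrt{k\log n}=O(\ell\sqrt s\,r)\quad(\ell\ge2)$$
so that $\mathbb P(R_\ell\le r_\ell,\ R_{\ell+1}>r_{\ell+1})$ is $o(1)$ for $\ell=1$ and at most $1/n$ for $\ell\ge2$. Outside an event of probability $o(1)$, therefore, $R_1\le r$ implies $R_\ell\le r_\ell$ for all $\ell\le T$.

Write $r_\ell=t_\ell\,rs^{(\ell-1)/2}$. If $\ell\le T-2$ and $t_\ell\le2$, then $\tau^2r_\ell^2\le4\lambda s^{\ell+1-T}\le1$. Lemma A.3 gives
$$t_{\ell+1}\le t_\ell+Cs^{(\ell+1-T)/2}+Cs^{-\ell/2}+\frac{h_\ell}{rs^{\ell/2}} .$$
The added terms sum to $o(1)$. By induction $t_{T-1}\le1+o(1)$, that is, $\tau^2r_{T-1}^2\le\lambda+o(1)$. This proves the bound on $R_{T-1}$.

Finally, $h_{T-1}=o(rs^{(T-1)/2})=o(\sqrt n)$. Lemma A.3 and the continuity of $F$ give $r_T^2\le(F(\lambda)+o(1))n$. ∎

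## Appendix C. Proof of Lemma 5.1

The hypotheses give $k=O(ns^{1-T})$ for $T\le3$ and $k=O(ns^{2-T})$ for $T\ge4$. In both cases $kT^2=O(n/s)$ and $T=O(\log n)$.

**Step 1: Restoring the diagonal.** We have $M=\tau xx^\top+G-\tau\operatorname{diag}(x\circ x)$, where $G$ is a Gaussian orthogonal ensemble (GOE) matrix. The part of the last term visible to $kT$ queries has squared Frobenius norm at most $2\tau^2K^4kT=O(1)$. By Lemma A.1, it suffices to prove success with high probability when $M=\tau xx^\top+G$.

In this model, the compression of $G$ to the unqueried subspace is conditionally a GOE matrix. So
$$Y_\ell=P_\ell^\perp\big(d_\ell\tau x\alpha_\ell^\top+G_\ell\big),$$
where $G_\ell$ is a standard Gaussian $n\times k$ matrix independent of $x$ and the past.

**Step 2: The Lanczos passes.** Put $r_1=r$ and $r_{\ell+1}=d_\ell\sqrt s\,r_\ell$. Then
$$r_T^2/n\to\lambda,\qquad\sum_{j\le\ell}r_j^2\le3r_\ell^2,\qquad r_{\ell+1}\ge rs^{\max(1,\ell-1)/2}.$$
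Let $\epsilon_0=\sqrt{(k+\log n)/n}+kT/n+n^{-1/3}$. With high probability, for all $\ell<T$,
$$\Big|\frac{\|x\|^2}n-1\Big|\le\epsilon_0,\qquad\Big\|\frac{G_\ell^\top P_\ell^\perp G_\ell}n-I\Big\|\le C\epsilon_0,\qquad\|G_\ell^\top P_\ell^\perp x\|\le s^{1/4}\ell\sqrt k\,\|x\| .$$
These follow from Chebyshev's inequality, the standard singular value bound for Gaussian matrices, and Markov's inequality, respectively.

Suppose $\|\alpha_j\|\le2r_j$ for all $j\le\ell$. Expanding $Y_\ell$ gives
$$\frac{Y_\ell^\top Y_\ell}n=I+d_\ell^2\tau^2\alpha_\ell\alpha_\ell^\top+O(\epsilon_\ell),\qquad\frac{Y_\ell^\top x}{\sqrt n}=d_\ell\sqrt s\,\alpha_\ell+O(\epsilon_\ell r_{\ell+1}), \tag{8}$$
where $\epsilon_\ell=\epsilon_0+r_\ell^2/n+s^{1/4}\ell\sqrt k/r_{\ell+1}$. These errors satisfy $\sum_{\ell<T}\epsilon_\ell=o(1)$.

For $\ell\le T-2$, the rank one terms in (8) have norm $O(r_{\ell+1}^2/n)$, with sum $O(1/s)$. Since $\alpha_{\ell+1}=(Y_\ell^\top Y_\ell)^{-1/2}Y_\ell^\top x$, induction yields
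$$\max_{\ell<T}\|\alpha_\ell/r_\ell-\theta\|=o_{\mathbb P}(1),\qquad\text{where }\theta=\alpha_1/\|\alpha_1\|. \tag{9}$$
In particular, $\|Px\|^2=O_{\mathbb P}(n/s)$.

**Step 3: The last query.** At $\ell=T-1$, (8) reads $Y_\ell^\top Y_\ell/n=I+\lambda\theta\theta^\top+o_{\mathbb P}(1)$. So $\hat\lambda\to\lambda$ and $\hat\theta=\pm\theta+o_{\mathbb P}(1)$. The vector $g=G_{T-1}\theta$ is standard Gaussian and independent of $x$ and $P$. Hence $\xi$ is within $o_{\mathbb P}(\sqrt n)$ of $\pm(\sqrt\lambda x+g)$ in Euclidean norm.

For a nonsymmetric law, the sign test selects $+$ with high probability, because
$$\mathbb E\sin\big(\omega(x_1+g_1/\sqrt\lambda)\big)=e^{-\omega^2/(2\lambda)}\,\mathbb E\sin(\omega x_1)>0 .$$
For the symmetric law, changing the sign of $\hat\theta$ only negates the output. We may therefore assume the sign is $+$.

For $\lambda'$ near $\lambda$ we have $|f_{\lambda'}(t')-f_\lambda(t)|\le C|t'-t|+C|\lambda'-\lambda|(1+|t|)$. By the law of large numbers, both $\langle f_{\hat\lambda}(\xi),x\rangle/n$ and $\|f_{\hat\lambda}(\xi)\|^2/n$ tend to $F(\lambda)$. Since $\|Px\|=o_{\mathbb P}(\sqrt n)$,
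$$\alpha:=\langle q,x\rangle\ge(1-o_{\mathbb P}(1))\sqrt{nF(\lambda)} .$$

The last answer satisfies $P^\perp Mq=P^\perp(\tau\alpha x+g')+\zeta q$, with fresh $g'\sim\mathcal N(0,I_n)$ and $\zeta\sim\mathcal N(0,1)$. In particular $\hat\alpha/\alpha\to1$, and
$$z-x=\frac{P^\perp g'+\zeta q}{\tau\hat\alpha}+\Big(\frac\alpha{\hat\alpha}-1\Big)P^\perp x+(\hat p-Px). \tag{10}$$

**Step 4: Entrywise control.** Let $h$ be either $Px$ or $\hat p-Px$, with $\hat\theta$ signed so that $\langle\hat\theta,\theta\rangle\ge0$. Given $(x,y)$, the law of $h$ is invariant under orthogonal maps that fix $x,\beta_1,\dots,\beta_J$. Indeed, such maps preserve the law of the Gaussian inputs, and the first $T-1$ passes are equivariant.

So the component of $h$ orthogonal to these vectors has a uniformly random direction. Also, $x-\sum_j\langle x,\beta_j\rangle\beta_j$ has norm $(1+o_{\mathbb P}(1))\sqrt n$ and sup norm $O_{\mathbb P}(1)$. It follows that
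$$\|h\|_\infty\le\sum_j|\langle h,\beta_j\rangle|\,\|\beta_j\|_\infty+O_{\mathbb P}\Big(\|h\|\sqrt{\log n/n}\Big).$$
For $h=Px$, (9) gives $\langle h,\beta_j\rangle=O_{\mathbb P}(r)$ and $\|h\|=O_{\mathbb P}(\sqrt{n/s})$. For $h=\hat p-Px$, it gives the same bounds with $o_{\mathbb P}$. Thus $\|Px\|_\infty=O_{\mathbb P}(1)$ and $\|\hat p-Px\|_\infty=o_{\mathbb P}(1)$.

The coordinates of $P^\perp g'$ are Gaussian with variance at most one. So (10) yields
$$\|z-x\|_\infty\le\sqrt{\frac{2\log n}{sF(\lambda)}}+o_{\mathbb P}(1)=\frac{|\Delta|}2\sqrt{\frac8{\Psi F(\lambda)}}+o_{\mathbb P}(1).$$
With high probability this is less than $|\Delta|/2$, and rounding recovers every label. The argument used the law of $x$ only through boundedness and laws of large numbers, so conditioning on finitely many labels does not affect it. ∎

## Appendix D. Proofs of the Main Theorems

We pass to subsequences whenever convenient.

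### D.1 Proof of Theorem 1

**Impossibility.** The projection $P_1$ is determined by $y$. By (4) and Cauchy–Schwarz,
$$\mathbb E[R_1^2\mid y]=\|P_1\bar x\|^2+\sum_i(P_1)_{ii}V_i\le\|\bar x\|^2+k+|x_++x_-|\sqrt k\,\|\bar x\| .$$
The last term vanishes when $\rho=1/2$. Otherwise it is $o_{\mathbb P}(n\nu_n)$ by the extra assumption. Moreover, $\operatorname{Var}(R_1^2\mid y)\le C(\|\bar x\|^2+k)$ and $\|\bar x\|^2=n\mu_n+O_{\mathbb P}(\sqrt{n\mu_n})$. Thus $R_1^2\le(1+o_{\mathbb P}(1))n\nu_n$.

For $T=1$, apply Lemma 4.1 directly. For $T\ge2$, choose $\epsilon>0$ and $\lambda<\lambda^*$ such that $r^2=(1+\epsilon)n\nu_n$ satisfies $r^2s^{T-1}\le\lambda n$ for large $n$, and such that $(F(\lambda)+\epsilon)\Psi<8$. Then apply Lemmas 4.3 and 4.1.

**Achievability.** Fix $\lambda$ with $\lambda^*<\lambda<\liminf\nu_ns^{T-1}$. Lower $T$ to the least integer with $\nu_ns^{T-1}\ge\lambda$. Then $T\ge2$, and $\lambda/(\nu_ns^{T-1})\in(1/s,1]$. Set
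$$(\phi,d^2)=\Big(\frac{\lambda}{\nu_ns^{T-1}},\,1\Big)\ \text{ if }T\le3,\qquad(\phi,d^2)=\Big(1,\,\frac{\lambda}{\nu_ns^{T-1}}\Big)\ \text{ if }T\ge4 .$$
Let $r^2=\phi n\nu_n$, which tends to infinity. Run Algorithm 1 with $\lceil\phi k\rceil$ vectors per pass.

If $n\mu_n/k\to0$, use no seed. If this ratio is bounded away from zero, use one seed, namely the normalized restriction of $\bar x$ to its first $\lceil\phi n\rceil$ coordinates. Chebyshev's inequality then gives $\langle\beta_1,x\rangle^2=(1+o_{\mathbb P}(1))\phi n\mu_n$ and $r\|\beta_1\|_\infty=O_{\mathbb P}(1)$.

In both cases the Gaussian vectors contribute $\phi k+o_{\mathbb P}(r^2)$ to $R_1^2$. Hence $R_1/r\to1$ in probability, and Lemma 5.1 applies. ∎

### D.2 Proof of Theorem 2

**Part 1.** Every algorithm has $R_1\le\|\bar x\|+O_{\mathbb P}(\sqrt k)=(1+o_{\mathbb P}(1))\sqrt{\mu n}$. If $\mu\Psi<8$, Lemma 4.1 gives failure.

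Conversely, query $q=\bar x/\|\bar x\|$. This vector is independent of $W$, and $\langle q,x\rangle=(1+o_{\mathbb P}(1))\sqrt{\mu n}$. Therefore
$$\Big\|\frac{Aq}{\tau\sqrt{\mu n}}-x\Big\|_\infty\le\frac{|\Delta|}2\sqrt{\frac8{\mu\Psi}}+o_{\mathbb P}(1),$$
and rounding succeeds if $\mu\Psi>8$.

**Part 2.** Choose $\lambda>0$ with $\Psi F(\lambda)>8$. Use the seed of Appendix D.1 with $T=2$, $k=1$, $d=1$ and $\phi=\lambda/(\nu_ns)$. Lemma 5.1 does not require $\mathbb Ex_1=0$, so it applies.

**Part 3.** Let $\tilde v$ be any function of $y$ with $\|\tilde v-v^*\|=o_{\mathbb P}(\sqrt n)$. One such choice is $\tilde v=\sqrt\kappa\,\bar x$. As $\tilde v-v^*$ is independent of $W$,
$$\|A(\tilde v-v^*)\|_\infty\le\big(C\tau\sqrt n+O_{\mathbb P}(\sqrt{\log n})\big)\|\tilde v-v^*\|=o_{\mathbb P}\big(\sqrt{n\log n}\big).$$
Replacing $v^*$ by $\tilde v$ thus changes the scores in Proposition 2.3 by $o_{\mathbb P}(\log n)$, uniformly over the vertices. So the signs of $z(\tilde v)$ are all correct with high probability. ∎

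**General degree profiling.** For every $t\in(0,1)$,
$$\frac{1-\mu_n}{\Delta^2}\le\int\min(\mathcal S_+,\mathcal S_-)\le\int\mathcal S_+^t\mathcal S_-^{1-t}.$$
Hence $\limsup\mu_n<1$ implies $I^*=\Psi/8$, as claimed in Section 2.3. If instead $I^*>\Psi/8$, the middle term tends to zero. The signs of $\log(\mathcal S_+/\mathcal S_-)(y_i)$ then mislabel only $o_{\mathbb P}(n)$ vertices, and the proof of Part 3 applies to the vector $\tilde v$ built from them whenever $I^*>1$. This proves the degree-profiling conjecture of Gaudio and Joshi for the rank one spike model.

### D.3 Proof of Theorem 3

**Upper bound.** Fix $0<u'<u$, and apply Lemmas 4.3 and 4.1 with $r^2=u'$. They show that the probability of success together with $R_1^2\le u'$ tends to zero. The projection $P_1$ is deterministic, so
$$\limsup\mathrm{Succ}_n(T,k)\le H_k(u')\le k/u',$$
where the second inequality is Markov's. Let $u'\uparrow u$.

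**Lower bound.** Suppose first that $u<k$. Use the seeds $e_1,\dots,e_k$, for which $R_1^2=k$ always. Choose $\lambda$, lower $T$ and choose $d$ as in Appendix D.1, noting that $T\to\infty$. Lemma 5.1 with $r^2=k$ gives success with high probability.

Now let $0<u<\infty$. Fix a projection $\Pi$ of rank $k$ on the first $N$ coordinates, and use an orthonormal basis of its range as the seeds, with $d=1$. Condition on any values of the first $N$ labels for which $r^2:=\|\Pi x\|^2>u$. Then $r^2s^{T-1}/n\to\lambda^*r^2/u>\lambda^*$. Algorithm 1 does not need to know $r$, so Lemma 5.1 gives conditional success with high probability. Taking the supremum over $\Pi$ yields $\liminf\mathrm{Succ}_n(T,k)\ge H_k(u)$.

**The case $k=1$.** Keller and Klein (2022) proved that $\mathbb P(|\langle\beta,\varepsilon\rangle|\le1)\ge1/2$ for every unit vector $\beta$. Thus $H_1(u)\le1/2$ for $u\ge1$. The vector $\beta=(1,1)/\sqrt2$ gives $H_1(u)\ge1/2$ for $u<2$. ∎
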